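# On eventually exact Langevin sampling from stationary data streams

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sampling from $\pi\propto e^{-U}$, where $U=Eu(\cdot,X_0)$. The function $u$ is known and has a Lipschitz, dissipative gradient. The observed process $X$ has an unknown law; it is a causal function of i.i.d. variables and is $L$-mixing of order 3.

We construct a recursion that reads $\rho$ new observations per step. If $\rho$ exceeds an explicit constant, it can be coupled with the exact-gradient Langevin chain so that the two trajectories coincide from some finite time on. The constant is sharp. Below it, every algorithm has a trajectory law that is singular to the desired one, for some streams arbitrarily close to $X$. The same dichotomy, with another constant, holds for producing independent samples from $\pi$.

For a single sample, the worst-case optimal error from $n$ observations is of order $n^{-p-1/2}$ when mixing coefficients of sufficiently high order decay like $\tau^{-p}$, $p\ge1$. All results count observations, which may be reused, rather than gradient evaluations.

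## 1 Introduction

Let $\pi$ be the probability on $\mathbb R^d$ with density proportional to $e^{-U}$, where $U(\theta)=Eu(\theta,X_0)$ and $X$ is a stationary process of unknown law. Stochastic gradient Langevin dynamics (SGLD) uses $H(\theta,X_t)=\nabla_\theta u(\theta,X_t)$ in place of $h=\nabla U$.

Barkhagen, Chau, Moulines, Rásonyi, Sabanis and Zhang [3] treated strongly convex $U$ and conditionally $L$-mixing data. They found that SGLD with step $\lambda$ stays within $\sqrt\lambda$, up to a logarithm, of the exact-gradient recursion driven by the same Gaussian noise. They showed that $\sqrt\lambda$ cannot be improved for this coupling, and deduced that about $\epsilon^{-2}$ observations give accuracy $\epsilon$.

These statements concern one algorithm. We ask what the data stream itself permits. Can the exact-gradient recursion be reproduced without error? How many observations does a sample from $\pi$ cost? For Lipschitz, dissipative $H$ and $L$-mixing data we obtain sharp constants in the long run, and the sharp order for a single sample.

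The main construction rests on the following idea. Suppose that $h$ is estimated from a stretch of data and the estimate is used for many steps. Its error then acts as a nearly Gaussian noise that is correlated along the trajectory. We subtract an estimate of its covariance, across all pairs of times, from the covariance of the injected noise. The two noises together are then nearly white. This works as long as the difference is positive definite, and that condition is also the limit for every other algorithm.

## 2 Main results

We write $\|\cdot\|_r$ for the $L^r$ norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. Also $\|\mu-\nu\|_{TV}:=\sup_A|\mu(A)-\nu(A)|$. Constants $C,c>0$ may change from line to line. The following assumptions are in force throughout.

**Assumption 2.1.** *The function $u:\mathbb R^d\times\mathbb R^m\to\mathbb R$ is differentiable in $\theta$, $u(0,\cdot)=0$, and $H:=\nabla_\theta u$ satisfies*
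$$|H(\theta,x)-H(\theta',x')|\le L(|\theta-\theta'|+|x-x'|).$$

**Assumption 2.2.** *There are $a,a'>0$ such that $\langle\theta,H(\theta,0)\rangle\ge a|\theta|^2-a'$ for all $\theta$.*

**Assumption 2.3.** *We have $X_t=g(\varepsilon_t,\varepsilon_{t-1},\dots)$, where $g$ is measurable and the $\varepsilon_t$ are i.i.d. in a Polish space. With*
$$\gamma_r(\tau):=\|X_0-E[X_0|\varepsilon_0,\dots,\varepsilon_{1-\tau}]\|_r,\qquad \Gamma_r:=\|X_0\|_r+\sum_{\tau\ge1}\gamma_r(\tau),$$
*we have $\Gamma_3<\infty$.*

This is $L$-mixing of order 3, see [7]. A process satisfying Assumption 2.3 will be called a *stream*. No convexity is assumed. Integration along rays gives
$$|u(\theta,x)-u(\theta,x')|\le L|\theta||x-x'|,\qquad a|\theta|^2/4-C\le U(\theta)\le C(1+|\theta|^2).\tag{1}$$

Fix $0<\lambda<2a/L^2$ and consider the averaged scheme
$$\overline\theta_{t+1}=\overline\theta_t-\lambda h(\overline\theta_t)+\sqrt{2\lambda}\,\xi_{t+1},\tag{2}$$
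with independent standard Gaussian $\xi_t$. It has a positive continuous transition density and satisfies a geometric drift condition for $1+|\theta|^2$. By [14, Chapter 16] it has an invariant law $\pi_\lambda$ and, if $\overline\theta_0=\theta$,
$$E|\overline\theta_t|^2\le C(1+|\theta|^2),\qquad\|\mathrm{Law}(\overline\theta_t)-\pi_\lambda\|_{TV}\le C(1+|\theta|^2)e^{-ct}.\tag{3}$$

We have two target laws on sequences: the law $Q_\lambda$ of the stationary chain (2), and $Q_*:=\pi^{\otimes\mathbb N}$.

A *sampler of rate $\rho$* produces $\theta_1,\theta_2,\dots$, where $\theta_t$ is a measurable function of $X_1,\dots,X_{\lfloor\rho t\rfloor}$ and of independent auxiliary randomness. It may use $u$ but not the law of $X$. SGLD has rate 1.

For Lipschitz $\varphi:\mathbb R^m\to\mathbb R$ let $\sigma^2(\varphi):=\lim_n n^{-1}\mathrm{Var}\sum_{i=1}^n\varphi(X_i)$. Define
$$\kappa_\lambda:=\frac\lambda2\sup\Big\{\sigma^2\Big(\int\langle v(\theta),H(\theta,\cdot)\rangle\,\pi_\lambda(d\theta)\Big):\ \pi_\lambda(|v|^2)\le1\Big\},$$
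$$\kappa_*:=\sup\Big\{\sigma^2\Big(\int v(\theta)u(\theta,\cdot)\,\pi(d\theta)\Big):\ \pi(v)=0,\ \pi(v^2)\le1\Big\}.$$
Thus $2\kappa_\lambda/\lambda$ and $\kappa_*$ are the top eigenvalues of the long-run covariance operators of the gradient and of the centred potential.

**Example 2.4.** Let $H(\theta,x)=\theta+x$, as in [3, Example 2.4], and let $\Sigma=\sum_{k\in\mathbb Z}\mathrm{Cov}(X_0,X_k)$. Then $\kappa_\lambda=\lambda\|\Sigma\|/2$ and $\kappa_*=\|\Sigma\|$, in every dimension.

**Theorem 2.5.** *Let $\rho>0$.*

*(i) There is a sampler of rate $\rho$ such that, for every stream with $\kappa_\lambda<\rho$,*
$$\|\mathrm{Law}((\theta_t)_{t\ge t_0})-Q_\lambda\|_{TV}\le Ct_0^{-1/7},\qquad t_0\ge1.$$

*(ii) For each $0<\rho'<\rho$ there is a sampler of rate $\rho$ such that, for every stream with $\kappa_*\le\rho'$, the same bound holds with $Q_*$ in place of $Q_\lambda$.*

*The constant $C$ may depend on the stream and on all parameters except $t_0$.*

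A converse must involve more than one stream, since a sampler could have one particular law built in. We write $X^j\to X$ if the finite-dimensional laws converge in total variation, and the means $E\varphi(X^j_0)$ and long-run variances $\sigma_j^2(\varphi)$ converge uniformly over 1-Lipschitz $\varphi$.

**Theorem 2.6.** *Let $\bullet\in\{\lambda,*\}$ and let $X$ be a stream with $\kappa_\bullet>\rho$. For every sampler of rate $\rho$ there are streams $X^j\to X$ with the following property. When the sampler is run on $X^j$, the law of $(\theta_t)_{t\ge t_0}$ is singular to the target $Q_\bullet$ of $X^j$, for every $t_0$.*

Lemma 3.1 below gives $\kappa_\lambda\le C\lambda L^2\Gamma_3^2$ with an absolute $C$. By Goldstein's theorem [8], two random sequences can be coupled so as to agree eventually if the total variation distance between their shifts tends to zero. Theorem 2.5 therefore has the following consequence.

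**Corollary 2.7.** *If $\kappa_\lambda<1$, which holds for all small $\lambda$, then a sampler reading one observation per step can be coupled with the chain (2) so that, almost surely, $\theta_t=\overline\theta_t$ for all large $t$.*

We now turn to a single sample. Let $\mathcal C(p,r,M)$ be the class of streams with $\Gamma_r\le M$ and $\gamma_r(\tau)\le M\tau^{-p}$ for all $\tau$. Since $\gamma_r(\tau)\le2\gamma_r(\tau')$ for $\tau'\le\tau$, every stream lies in $\mathcal C(1,3,2\Gamma_3)$.

**Theorem 2.8.** *Let $p\ge1$ and let $r\ge2p+1$ be an integer.*

*(i) For all $M,n$ there is a randomized function $\theta$ of $X_1,\dots,X_n$ such that, on $\mathcal C(p,r,M)$,*
$$\chi^2(\mathrm{Law}(\theta)\,|\,\pi)^{1/2}\le Cn^{-p-1/2},$$
*with $C$ depending only on $u,p,r,M$.*

*(ii) Let $d=m=1$, $H(\theta,x)=\theta+x$ and $M\ge M_0(r)$. For all large $n$, every randomized function $\theta$ of $X_1,\dots,X_n$ satisfies*
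$$\sup_{\mathcal C(p,r,M)}|E\cos\theta-\pi(\cos)|\ge cn^{-p-1/2}.$$

Both bounds pass to total variation. For strongly convex $U$ they also pass to $W_2$, the upper bound by Talagrand's inequality. So under a bound on $\Gamma_3$ alone, the worst-case number of observations needed for accuracy $\epsilon$ has exact order $\epsilon^{-2/3}$.

**Remark 2.9.** For dependent data, [3], its published version [4] and the non-convex sequel [5] require about $\epsilon^{-2}$ observations. They assume conditional $L$-mixing, of order $(2,4)$ in the case of [3]. For i.i.d. data, under suitable regularity or moment conditions, SGLD has bias of order $\lambda$ [13, 15]. For i.i.d. subexponential gradient noise, [6] obtains one strongly log-concave sample from $\mathrm{polylog}(1/\epsilon)$ queries. Theorem 2.8(ii) rules out such a guarantee on the classes $\mathcal C(p,r,M)$, even for Gaussian streams.

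Reducing the injected noise by the gradient covariance within one step goes back to [1, 16]; see also [17]. There the aim is to reduce the bias. The correction across times used here recovers the law of the whole infinite tail.

That ratios of Fisher informations govern the conversion of one sample into another is suggested by Le Cam's comparison of experiments [12]; see also [2]. We know of no earlier version of Theorems 2.5 and 2.6, where the data are dependent, the model is nonparametric and the output is produced online.

**Remark 2.10.** Our samplers need more computation than SGLD. The one in Theorem 2.5(i) is an explicit recursion of polynomial cost, but each step evaluates $H$ on a long stretch of stored data. Theorems 2.5(ii) and 2.8(i) also use integrals against, and draws from, densities determined by the data. We do not bound the cost of these operations.

## 3 $L$-mixing

Let $\mathcal F_j$ be generated by $(\varepsilon_i)_{i\le j}$ and by a fixed $\sigma$-field of auxiliary randomness independent of the $\varepsilon_i$. Let $X^{[j]}$ be the stream obtained by replacing $\varepsilon_i$, $i\le j$, with independent copies. It has the law of $X$ and is independent of $\mathcal F_j$. With $\Xi_j:=\sum_{k\ge1}|X_{j+k}-X^{[j]}_{j+k}|$ we have
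$$\|X_{j+k}-X_{j+k}^{[j]}\|_r\le2\gamma_r(k),\qquad\|\Xi_j\|_r\le2\Gamma_r.\tag{4}$$
In particular, for real 1-Lipschitz $\varphi$ and $k\ge1$,
$$|\mathrm{Cov}(\varphi(X_0),\varphi(X_k))|\le4\Gamma_3\gamma_3(k).\tag{5}$$

The next lemma is Gordin's martingale approximation [9].

**Lemma 3.1.** *Let $r\ge2$, $\Gamma_r<\infty$, and let $\varphi$ be 1-Lipschitz with values in a Euclidean space. Put $\bar\varphi=\varphi-E\varphi(X_0)$. There are stationary martingale differences $D_i\varphi$, linear in $\varphi$, such that*
$$\|D_0\varphi\|_r\le C\Gamma_r,\qquad\Big\|\sum_{i=1}^n(\bar\varphi(X_i)-D_i\varphi)\Big\|_r\le C\Gamma_r,\qquad\Big\|\sum_{i=1}^n\bar\varphi(X_i)\Big\|_r\le C\Gamma_r\sqrt n.$$
*Here $C$ depends only on $r$. For real $\varphi$, $\sigma^2(\varphi)=E(D_0\varphi)^2$.*

*Proof.* The series $R_i=\sum_{k\ge1}E[\bar\varphi(X_{i+k})|\mathcal F_i]$ satisfies $|R_i|\le E[\Xi_i|\mathcal F_i]$. Set $D_i\varphi=\bar\varphi(X_i)+R_i-R_{i-1}$. Now apply (4) and Burkholder's inequality, whose constant does not depend on the dimension. □

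## 4 Recursive schemes with compensated noise

Consider a recursion in a Euclidean space,
$$Y_t=f_t(Y_1,\dots,Y_{t-1})+\xi_t,\quad t=1,\dots,N,\qquad f_t(y)=EF_t(y,X_0),\tag{6}$$
with known measurable $F_t$ and standard Gaussian $\xi_t$. For a path $y=(y_1,\dots,y_N)$, stack the $F_t$ and $f_t$ into vectors $F(y,x)$ and $f(y)$. Let $\Sigma(y)$ be the covariance matrix of $D_0F(y,\cdot)$.

We allow $F$ to depend on an $\mathcal F_0$-measurable parameter $W$. It is frozen when $f$ and $\Sigma$ are computed. The Gaussian variables driving the recursions of this section are independent of $W$ and $X$.

Let $n=2B^3$ with an integer $B$. Split $\{1,\dots,n\}$ into consecutive batches $I_1,\dots,I_{2B}$ of length $\ell=B^2$, and put
$$S_j(y)=\frac1n\sum_{i\in I_j}F(y,X_i),\qquad\hat f=\sum_{j=1}^{2B}S_j,\qquad v_b=S_{2b-1}-S_{2b},\qquad\hat A=\sum_{b=1}^Bv_bv_b^\top.$$
The leading submatrix $\hat A^{(t)}$, formed by the first $t$ time blocks, depends only on $y_1,\dots,y_{t-1}$ and the data.

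The *compensated scheme* is
$$\hat Y_t=\hat f_t(\hat Y_1,\dots,\hat Y_{t-1})+\zeta_t.$$
If $I-\hat A^{(t)}$ is positive definite, $\zeta_t$ is drawn from the conditional law of the last block of $N(0,I-\hat A^{(t)})$, given that the earlier blocks equal $\zeta_1,\dots,\zeta_{t-1}$. Otherwise $\zeta_t$ is standard Gaussian.

Let $\mathcal N_K$ denote the $N(0,K)$ density. Multiplying conditional densities shows that, given $W$ and the data, $\hat Y$ has density
$$\mathcal N_{I-\hat A(y)}(y-\hat f(y))\quad\text{on }\{y:\hat A(y)<I\}.\tag{7}$$

**Theorem 4.1.** *Suppose that $F(y,\cdot)$ is $\Lambda\sqrt n$-Lipschitz for all $y$ and $W$. For $0<\eta\le1/4$,*
$$\|\mathrm{Law}(W,\hat Y)-\mathrm{Law}(W,Y)\|_{TV}\le P\big(\|\Sigma(Y)\|>(1-3\eta)n\big)+C\eta^{-4}(1+\Lambda\Gamma_3)^3n^{-1/6},$$
*where $C$ is an absolute constant.*

*Proof.* We introduce the pairs of batches one at a time, as in Lindeberg's method. Put $\alpha=\Lambda\Gamma_3/\sqrt n$ and $\delta=\Lambda\Gamma_3/\sqrt B$, so that $\sqrt B\alpha\le\delta$. We may assume $\delta\le c\eta$ with a small absolute $c$, since otherwise the bound is trivial.

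*Step 1: interpolation.* Let $e_j=S_j-f/(2B)$ and $w_b=e_{2b-1}+e_{2b}$. Note that $v_b=e_{2b-1}-e_{2b}$. For frozen $(y,W)$, Lemma 3.1 gives $\|e_j\|_3\le C\delta$. It also shows that $\bar V:=E[v_1v_1^\top]$ satisfies
$$\|B\bar V\|^{1/2}\le\|\Sigma/n\|^{1/2}+C\sqrt B\alpha.$$
Hence $B\bar V\le(1-2\eta)I$ on $G:=\{y:\|\Sigma(y)\|\le(1-3\eta)n\}$.

For $0\le b\le B$ define
$$A_b=\sum_{i\le b}v_iv_i^\top,\qquad M_b=A_b-b\bar V,\qquad\chi_b=(1-\eta^{-2}\|M_b\|_{HS}^2)_+ .$$
Let $q_b=\mathcal N_{I-A_b}(y-f-\sum_{i\le b}w_i)$ where $A_b<I$, and $q_b=0$ elsewhere. On $G\cap\{\chi_b>0\}$ we have $A_b\le(1-\eta)I$.

Now $q_0\chi_0$ is the density of $Y$ given $W$. By (7), $q_B\chi_B$ is at most the density of $\hat Y$ given $W$ and the data. Jensen's inequality therefore bounds the total variation distance by
$$P(Y\notin G)+\sum_{b=1}^BE\int_G\big(E[q_b\chi_b-q_{b-1}\chi_{b-1}\,|\,\mathcal F_{(2b-2)\ell}]\big)_-\,dy.\tag{8}$$

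Fix $b$ and write $j=(2b-2)\ell$. The integrand vanishes where $\chi_{b-1}=0$, so we work on $G'=G\cap\{\chi_{b-1}>0\}$ and put $q=q_{b-1}1_{G'}$. Let $I-A_{b-1}=TT^\top$ be the Cholesky factorization, with $T$ lower triangular. Set
$$z=T^{-1}\Big(y-f-\sum_{i<b}w_i\Big),\qquad w'=T^{-1}w,\qquad[w]=|\langle z,w'\rangle|+|w'|$$
for any vector $w$. For each $y$, the quantities $q,T,z,M_{b-1},\chi_{b-1}$ are $\mathcal F_j$-measurable.

*Step 2: a moment bound.* Let $w(y)$ be a random field whose $t$-th block depends on $y$ only through $y_1,\dots,y_{t-1}$. Suppose that $|w(y)|\le|\tilde w(y)|+R$, where $E[|\tilde w(y)|^3|\mathcal F_j]\le\beta^3$, $R$ does not depend on $y$, and $\|R\|_3\le\beta$. We claim that $\int q\,dy\le1$ and
$$\Big(E\int[w]^3q\,dy\Big)^{1/3}\le C\beta/\sqrt\eta.\tag{9}$$

Freeze $W$ and the data. Run the compensated scheme with mean $f+\sum_{i<b}w_i$ and matrix $A_{b-1}$, switching to standard noise as soon as $A_{b-1}^{(t)}\le(1-\eta)I$ fails. Let $Q$ be its law and $\tau\le N$ the last time before the switch. Then $Q$ is $\mathcal F_j$-measurable and $q\,dy\le1_{\{\tau=N\}}dQ$.

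The event $\{t\le\tau\}$ is determined by $y_1,\dots,y_{t-1}$. Cholesky factorization commutes with taking leading submatrices. So on this event $w'_t$ is determined by $y_1,\dots,y_{t-1}$, and $z_t$ is conditionally standard Gaussian under $Q$. Moreover $\sum_{t\le\tau}|w_t'|^2\le|w|^2/\eta$.

Thus $\sum_{t\le\tau}\langle z_t,w'_t\rangle$ can be realized as a Brownian stochastic integral. The Burkholder–Davis–Gundy inequality gives $\int[w]^3q\,dy\le C\eta^{-3/2}\int|w|^3dQ$. Taking expectations proves (9).

Let a tilde denote a quantity computed from $X^{[j]}$, and put $R=\Lambda\Xi_j/\sqrt n$. Then, for all $y$,
$$|e_{2b-1}-\tilde e_{2b-1}|+|e_{2b}-\tilde e_{2b}|\le R,\qquad\|R\|_3\le2\alpha.$$
Hence (9) applies to $e_{2b-1}$ and $e_{2b}$ with $\beta=C\delta$. It applies with $\beta=2\alpha$ to
$$\bar w:=E[w_b|\mathcal F_j],\qquad\bar e:=E[e_{2b}|\mathcal F_{j+\ell}].$$
Indeed, $|\bar w|\le E[R|\mathcal F_j]$, and $\bar e$ is bounded in the same way using $X^{[j+\ell]}$.

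*Step 3: expansion.* Write $w=w_b$, $v=v_b$ and $Z=[e_{2b-1}]+[e_{2b}]$. If $Z\le1/2$, then $I-A_b=T(I-v'v'^\top)T^\top$ is positive definite and $q_b/q_{b-1}$ equals
$$J:=(1-|v'|^2)^{-1/2}\exp\Big(\langle z,w'\rangle-\frac{|w'|^2}2-\frac{\langle z-w',v'\rangle^2}{2(1-|v'|^2)}\Big).$$
Put $J=0$ if $Z>1/2$. In both cases $q_b\ge Jq_{b-1}$, $0\le J\le C$, $|J-1|\le CZ$, and
$$J=1+\langle z,w'\rangle+\tfrac12\big(\langle z,w'\rangle^2-\langle z,v'\rangle^2-|w'|^2+|v'|^2\big)+O(Z^3).$$
The squares of the individual batch errors cancel. The quadratic term equals
$$\Pi:=2\langle z,e'_{2b-1}\rangle\langle z,e'_{2b}\rangle-2\langle e'_{2b-1},e'_{2b}\rangle.$$

Let $K=vv^\top-\bar V$. As $|v|\le|v'|\le Z$, we have $\|K\|_{HS}\le Z^2+C\delta^2$. On $G'$ we also have $\|M_{b-1}\|_{HS}\le\eta$ and
$$\chi_b\ge\chi_{b-1}-2\eta^{-2}\langle M_{b-1},K\rangle_{HS}-\eta^{-2}\|K\|^2_{HS}.$$
Since $J$ vanishes for $Z>1/2$, these facts give
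$$J\chi_b-\chi_{b-1}\ge\chi_{b-1}(\langle z,w'\rangle+\Pi)-2\eta^{-2}\langle M_{b-1},K\rangle_{HS}-C\eta^{-2}(Z+\delta)^3.$$

Take the conditional expectation given $\mathcal F_j$. We may replace $w$ by $\bar w$ in the linear term and, by the tower property, $e_{2b}$ by $\bar e$ in $\Pi$. Furthermore,
$$\|E[K|\mathcal F_j]\|_{HS}=\|E[vv^\top-\tilde v\tilde v^\top|\mathcal F_j]\|_{HS}\le E[R(2Z+R)|\mathcal F_j].$$
By (9) and Hölder's inequality, the $b$-th term of (8) is therefore at most
$$CE\int\Big([\bar w]+Z[\bar e]+\eta^{-1}R(Z+R)+\eta^{-2}(Z+\delta)^3\Big)q\,dy\le C\eta^{-4}(\alpha+\delta^3).$$
Finally, $B(\alpha+\delta^3)\le C(1+\Lambda\Gamma_3)^3n^{-1/6}$. □

## 5 Sampling above the threshold

Both samplers work in stages. Put
$$n_k=2\lceil e^{\sqrt k}\rceil^3,\qquad n_k'=\lceil n_k^{9/10}\rceil,\qquad N_k=\lceil(n_{k+1}+n'_{k+1})/\rho\rceil.$$
Stage 0 outputs $N_0$ zeros. Stage $k\ge1$ reads $n_k'$ pilot observations, then $n_k$ observations for a compensated scheme, and outputs $N_k$ points. This is a sampler of rate $\rho$, and $N_k/n_k\to1/\rho$.

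Stage $k$ begins at output time $n_k^{1+o(1)}$. The numbers $\epsilon_k:=n_k^{-1/6}\log^3n_k$ satisfy
$$\sum_{i\ge k}\epsilon_i\le n_k^{-1/6+o(1)}.\tag{10}$$
Within a stage we drop the index $k$, which we may assume to be large. We place the time origin at the end of the pilot data. The parameter $W$ always includes all earlier outputs.

*Proof of Theorem 2.5(i).* The pilot data are not used. Let $\vartheta_0$ be the last output of the previous stage, reset to $0$ if its norm exceeds $n^{1/4}$. Set
$$\vartheta_t=\vartheta_0+\sqrt{2\lambda}\,(y_1+\dots+y_t),\qquad F_t(y,x)=-\sqrt{\lambda/2}\,H(\vartheta_{t-1},x).$$
For $y=Y$ this is the chain (2). The sampler outputs the $\vartheta_t$ corresponding to $y=\hat Y$. The constant $\Lambda$ is bounded in $k$.

Define $V(\theta):\mathbb R^d\to L^2(P)$ by $V(\theta)e=D_0\langle e,H(\theta,\cdot)\rangle$, and let $\Psi=VV^*$. By Lemma 3.1, $\|\Psi(\theta)\|_{HS}\le C$. The matrix $\Sigma(Y)$ has blocks $\frac\lambda2V(\vartheta_{s-1})^*V(\vartheta_{t-1})$. Applying the identity $\|A^*A\|=\|AA^*\|$ twice, we get
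$$\|\Sigma(Y)\|=\frac\lambda2\Big\|\sum_{t<N}\Psi(\vartheta_t)\Big\|,\qquad\kappa_\lambda=\frac\lambda2\|\pi_\lambda(\Psi)\|.$$
Expanding the square and using (3) gives
$$E\Big\|\frac1N\sum_{t<N}\Psi(\vartheta_t)-\pi_\lambda(\Psi)\Big\|_{HS}^2\le\frac{C(1+\sqrt n)}N.$$
Choose $\eta$ with $\kappa_\lambda/\rho<1-4\eta$. By Chebyshev's inequality, the probability in Theorem 4.1 is at most $Cn^{-1/2}$.

Replacing stage $k$ by its ideal version (6) thus changes the joint law of stages $0,\dots,k$ by at most $C\epsilon_k$. By induction, the whole output is within $C\sum_{i\ge k}\epsilon_i$ of a process that is ideal from stage $k$ on.

By (3), that process ends stage $k$ within $C\sqrt{n_k}e^{-cN_k}$ of $\pi_\lambda$. A stationary chain triggers the reset at stage $i$ with probability at most $Cn_i^{-1/2}$. So the output from stage $k+1$ on is within $C\sum_{i\ge k}\epsilon_i$ of $Q_\lambda$, and (10) completes the proof. □

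For part (ii) we use rejection sampling, with each decision made by a sequential test. Such tests were used for approximate Metropolis decisions in [11]. Here the test must lose almost no Fisher information.

**Lemma 5.1.** *Under $P_x$, let $(U_t)$ be a random walk from $0$ with $N(x,1)$ increments. For each $\eta>0$ there are a bounded stopping time $\tau\ge1$ and an event $\mathcal A$, determined at time $\tau$, such that $A(x):=P_x(\mathcal A)$ is smooth and positive, $A'(0)>0$, and*
$$A(0)E_0\tau\le(1+\eta)A'(0)^2.$$

*Proof.* First let $\tau$ be the exit time from $[0,\beta]$, and let $\mathcal A=\{U_\tau>\beta\}$. Wald's identities give $E_0U_\tau=0$ and $E_0\tau=E_0U_\tau^2$. Hence
$$E_0[U_\tau;\mathcal A]\ge\max\{\beta P_0(\mathcal A),\,E_0(U_1)_-\}.$$
Given the side of exit, the overshoot is stochastically smaller than $|N(0,1)|$. So $E_0\tau\le(\beta+1)^2P_0(\mathcal A)+1$, and
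$$\frac{P_0(\mathcal A)E_0\tau}{E_0[U_\tau;\mathcal A]^2}\le(1+1/\beta)^2+C/\beta.$$
Take $\beta$ large. Then replace $\tau,\mathcal A$ by $\tau\wedge t_1,\mathcal A\cap\{\tau\le t_1\}$ with $t_1$ large. Now $A(x)=E_0[e^{xU_\tau-x^2\tau/2};\mathcal A]$ is smooth and $A'(0)=E_0[U_\tau;\mathcal A]$. □

*Proof of Theorem 2.5(ii).* Choose $\eta\le1/4$ with $(1+\eta)(1+2\eta)\rho'/\rho<1-3\eta$. Take the test of Lemma 5.1 and put $c_0=A(0)/A'(0)$. Then
$$A(-c_0x)=A(0)e^{-x}(1+O(x^2)),\qquad|x|\le1.\tag{11}$$

*The pilot.* Let $\hat U$ be the average of $u(\cdot,X_i)$ over the pilot data, and let $\Delta=U-\hat U$. Let $\hat\pi$ and $\pi^\circ$ be the probabilities proportional to $e^{-\hat U}$ and $e^{-U}$ on $\mathbb B=\{|\theta|\le\log n\}$. By (1) and Lemma 3.1,
$$\|\pi^\circ-\pi\|_{TV}\le Cn^{-2},\qquad E|\Delta(\theta)|^3\le C|\theta|^3n^{-27/20}.\tag{12}$$

Outside an event of probability $C/n'$, the pilot average of $|X_i|$ is at most $E|X_0|+1$, and then $\Delta$ is $C$-Lipschitz. In that case $\sup_{\mathbb B}|\Delta|>1/\log n$ forces
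$$\int_{|\theta|\le1+\log n}|\Delta|^3d\theta\ge c(\log n)^{-3-d}.$$
By Markov's inequality, $\mathcal E=\{\sup_{\mathbb B}|\Delta|\le1/\log n\}$ has probability at least $1-C/n'$.

*The recursion.* Draw independent candidates $\vartheta_1,\vartheta_2,\dots$ from $\hat\pi$. Include them and the pilot data in $W$. The candidates are tested one after another, using the scalars $Y_t$ as increments of the walk. While $\vartheta$ is under test, take
$$F_t(y,x)=-c_0\Big(u(\vartheta,x)-\hat U(\vartheta)-\int(u(\cdot,x)-\hat U)\,d\hat\pi\Big).$$
Thus $f_t=-c_0\bar\Delta(\vartheta)$, where $\bar\Delta=\Delta-\hat\pi(\Delta)$. A candidate is accepted if $\mathcal A$ occurs.

Put $\nu=N/A(0)$ and run the recursion for $N'=\lceil(1+\eta)\nu E_0\tau\rceil$ steps. Output the first $N$ accepted candidates, padding with zeros if necessary. The sampler does this with $\hat Y$ in place of $Y$. By (1), $\Lambda\le C\log n$.

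*The ideal output.* Condition on the earlier stages and on a pilot in $\mathcal E$, and continue the ideal recursion indefinitely. The trials are i.i.d. By (11), the accepted candidates are i.i.d. with law proportional to $(1+O(\bar\Delta^2))\pi^\circ$. The $\chi^2$ divergence of this law from $\pi^\circ$ is at most $C\pi^\circ(|\Delta|^3)$.

By Pinsker's inequality, the first $N$ accepted candidates are within $C(N\pi^\circ(|\Delta|^3))^{1/2}+C/n$ of $\pi^{\otimes N}$. By (12), this bound has expectation at most $Cn^{-1/6}$.

Uniformly in the candidate, a trial has acceptance probability $A(0)+o(1)$ and mean duration $E_0\tau+o(1)$. By Chebyshev's inequality, the following hold outside probability $C/n$:

- the first $\lceil(1+\eta/2)\nu\rceil$ trials end within $N'$ steps and yield at least $N$ acceptances;
- the first $\lceil(1+2\eta)\nu\rceil$ trials take more than $N'$ steps.

*The covariance condition.* Let $k(\theta)=D_0u(\theta,\cdot)-\int D_0u(\theta',\cdot)\hat\pi(d\theta')\in L^2(P)$, and let $\tau_i$ be the duration of trial $i$. On the event just described,
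$$\|\Sigma(Y)\|\le c_0^2\Big\|\sum_{i\le\lceil(1+2\eta)\nu\rceil}\tau_i\,k(\vartheta_i)\otimes k(\vartheta_i)\Big\|.$$
The summands are i.i.d. with Hilbert–Schmidt norm at most $C\log^2n$. So the sum is within $n^{3/4}$ of its mean outside probability $Cn^{-1/2}\log^4n$. Since $d\hat\pi/d\pi\le1+o(1)$,
$$\|\hat\pi(k\otimes k)\|=\sup_{\|Z\|_2\le1}\mathrm{Var}_{\theta\sim\hat\pi}\big(E[Z\,D_0u(\theta,\cdot)]\big)\le(1+o(1))\kappa_*.$$
Lemma 5.1 now gives, outside the exceptional events,
$$\|\Sigma(Y)\|\le(1+2\eta)\,c_0^2\,\nu\,E_0\tau\,\kappa_*+o(n)\le(1+2\eta)(1+\eta)N\rho'+o(n)\le(1-3\eta)n.$$

By Theorem 4.1, the joint law of stages $0,\dots,k$ is within $C\epsilon_k$ of the law of stages $0,\dots,k-1$ followed by $N_k$ independent draws from $\pi$. Induction and (10) finish the proof. □

## 6 Singularity below the threshold

We show that a correct trajectory would determine a parameter of the stream more accurately than the data allow. The first lemma is an iterated-logarithm form of Le Cam's principle that superefficiency occurs only on a null set of parameters.

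**Lemma 6.1.** *Let $\mu$ be a probability, and let $\psi$ be bounded with $\mu(\psi)=0$ and $\mu(\psi^2)=1$. Let $Z_1,Z_2,\dots$ be i.i.d. with law $(1+s\psi)\mu$. Let $\hat s_j$ be a function of $Z_1,\dots,Z_j$ and of independent randomness whose law does not depend on $s$. If $\beta>1$ and $s_0$ is small enough, then for almost every $s\in(-s_0,s_0)$,*
$$\limsup_{j\to\infty}\sqrt{\frac{\beta j}{2\log\log j}}\;|\hat s_j-s|\ge1\quad a.s.$$

*Proof.* Take $s_0$ such that $x=s_0\|\psi\|_\infty$ satisfies $x<1$ and $(1+x)/(1-x)^2<\beta$. Let $s$ be uniform on $(-s_0,s_0)$. By the strong law of large numbers, almost surely, the posterior density $p_j$ of $s$ satisfies $(-\log p_j)''\le\beta j$ on this interval for all large $j$.

Fix $0<c<c'<1$ and a large integer $M$. Put $j_k=M^k$, $\omega_k=(\beta j_k)^{-1/2}$ and $r_k=\omega_k\sqrt{2\log k}$. By Fubini's theorem, it suffices to show that
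$$\mathcal E=\{|\hat s_{j_k}-s|\le cr_k\text{ for all large }k\}$$
is a null event. Let $\mathcal D_k$ be generated by $Z_1,\dots,Z_{j_k}$ and the independent randomness.

On $\mathcal E$, for large $k$, the curvature bound gives
$$p_{j_k}(y)\le e^{w^2/(2\omega_k^2)}\big(p_{j_k}(\hat s_{j_k}-w)+p_{j_k}(\hat s_{j_k}+w)\big)$$
whenever $|y-\hat s_{j_k}|\le c'r_k\le w\le c'r_k+\omega_k$. Integrate over $y$ and $w$. For $P_k:=P(|s-\hat s_{j_k}|>c'r_k\,|\,\mathcal D_k)$ we obtain
$$1-P_k\le2\sqrt{2\log k}\;e^{(c'\sqrt{2\log k}+1)^2/2}P_k.$$
Hence $P_k\ge1/k$ for large $k$, almost surely on $\mathcal E$.

Let $\tilde s_j=j^{-1}\sum_{i\le j}\psi(Z_i)$, which has mean $s$. For $M$ large, Hoeffding's inequality shows that the events
$$B_k=\{|\tilde s_{j_{k+1}}-s|>(c'-c)r_k/2\}$$
have summable probabilities. Consider
$$A_k=\{|\tilde s_{j_{k+1}}-\hat s_{j_k}|>(c+c')r_k/2\}\in\mathcal D_{k+1}.$$
Almost surely on $\mathcal E$, only finitely many $A_k$ occur. However, $P(A_k|\mathcal D_k)\ge P_k-P(B_k|\mathcal D_k)$ is not summable on $\mathcal E$. Lévy's extension of the Borel–Cantelli lemma gives $P(\mathcal E)=0$. □

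*Proof of Theorem 2.6.* Choose $v$ in the definition of $\kappa_\bullet$ such that $\sigma^2(\varphi)>\rho$, where
$$\varphi=\sqrt{\lambda/2}\int\langle v(\theta),H(\theta,\cdot)\rangle\pi_\lambda(d\theta)\quad\text{or}\quad\varphi=\int v(\theta)u(\theta,\cdot)\pi(d\theta),$$
respectively. Let $\mu=\mathrm{Law}(X_1,\dots,X_\ell)$. For every large $\ell$, approximating the standardized sum $\sum_i\varphi(x_i)$ in $L^2(\mu)$ gives a $\psi$ as in Lemma 6.1 with
$$\Big(\int\psi(x)\,\frac1\ell\sum_{i=1}^\ell\varphi(x_i)\,\mu(dx)\Big)^2>\frac\rho\ell.\tag{13}$$

*Step 1: nearby streams.* Mark each time in $\mathbb Z$ independently with probability $\delta$. At each time also draw an independent infinite sequence, made of i.i.d. blocks of law $(1+s\psi)\mu$. The process $X^s$ reads off the sequence drawn at the latest marked time, one entry per step. It has the form required in Assumption 2.3, with $\gamma_3(k)\le C(1-\delta)^{k/3}$ uniformly for small $s$. So it is a stream.

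We have $X^0\to X$ as $\ell\to\infty$ and $\delta\to0$. Indeed, times $0,\dots,k$ fall in one block with probability at least $1-k\delta-k/\ell$. The marginal law of $X^0$ is that of $X$, and each lag-$k$ covariance is that of $X$ multiplied by this probability. So (5) and dominated convergence apply.

For fixed $\ell,\psi,\delta$ we also have $X^s\to X^0$ as $s\to0$. Each finite-dimensional law of $X^s$ has density $1+O(s)$ with respect to that of $X^0$, and (5) again gives domination. It remains to prove singularity for all large $\ell$, all small $\delta$ and almost every small $s$.

*Step 2: information in the target.* The position of $X_0^s$ within its block becomes uniform as $\delta\to0$. Thus $\mathrm{Law}(X^s_0)=\mathrm{Law}(X_0)+s\nu$, where $\nu$ has total mass zero and $\nu(\varphi)$ tends to the integral in (13).

The potential and gradient of $X^s$ are $U+s\dot U$ and $h+s\dot h$. Here $\dot U=\int u(\cdot,x)\nu(dx)$, and $\dot h=\nabla\dot U$ is bounded. Denote the corresponding laws by $\pi^s$ and $\pi^s_\lambda$, and put
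$$I(s)=\tfrac\lambda2\pi^s_\lambda(|\dot h|^2)\quad\text{or}\quad I(s)=\mathrm{Var}_{\pi^s}(\dot U),$$
respectively. The Cauchy–Schwarz inequality gives $I(0)\ge\nu(\varphi)^2$.

The function $I$ is continuous at $0$. In the second case this follows by dominated convergence. In the first, the transition kernels differ by at most $C|s|$ in total variation, and the drift condition is uniform in $s$. So (3) gives $\|\pi_\lambda^s-\pi_\lambda\|_{TV}\le Ct|s|+Ce^{-ct}$ for every $t$.

By (13), for every small $\delta$ we can therefore choose $\beta>1$ and $s_0$ such that
$$I(s)>\beta\rho(1/\ell+\delta),\qquad|s|<s_0.\tag{14}$$

There are functions $T_t$ of $\theta_1,\dots,\theta_t$ such that, almost surely under the target law of $X^s$,
$$\limsup_{t\to\infty}\sqrt{\frac{I(s)\,t}{2\log\log t}}\;|T_t-s|\le1.\tag{15}$$
For $Q_\lambda$ take
$$T_t=-\frac{\sum_{i<t}\langle\dot h(\theta_i),\theta_{i+1}-\theta_i+\lambda h(\theta_i)\rangle}{\lambda\sum_{i<t}|\dot h(\theta_i)|^2}.$$
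Then $T_t-s=-\sqrt{2/\lambda}\,\sum\langle\dot h(\theta_i),\xi_{i+1}\rangle/\sum|\dot h(\theta_i)|^2$. The numerator is a time-changed Brownian motion, so (15) follows from the ergodic theorem and the law of the iterated logarithm.

For $Q_*$ let $T_t$ solve $\pi^{T_t}(\dot U)=t^{-1}\sum_{i\le t}\dot U(\theta_i)$. As $\frac d{ds}\pi^s(\dot U)=-I(s)$, (15) follows from the Hartman–Wintner theorem. In both cases set $T_t=0$ when it is undefined.

*Step 3: information in the data.* The process $(X_t^s)_{t\ge1}$ can be generated from the marks and one i.i.d. sequence of blocks $Z_1,Z_2,\dots$. Almost surely, its first $n$ values use at most $(1/\ell+\delta+o(1))n$ blocks.

Let $t(j)$ be the largest $t$ such that $X^s_1,\dots,X^s_{\lfloor\rho t\rfloor}$ use only $Z_1,\dots,Z_j$. It is a function of the marks, and $\liminf t(j)/j\ge1/(\rho(1/\ell+\delta))$. Compute $\hat s_j=T_{t(j)}$ from the output of the sampler.

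If the output satisfies (15), then by (14) the upper limit in Lemma 6.1 is less than 1. Hence, for almost every small $s$, the event (15) has probability zero under the output law and probability one under the target law. The same argument applies after discarding any fixed number of outputs. □

## 7 The cost of a single sample

The upper bound adapts a device from functional estimation: a Taylor polynomial whose arguments come from separate parts of the sample, see [10]. We need to turn it into a probability density and to control the effect of dependence.

*Proof of Theorem 2.8(i).* Constants are uniform over the class. Consider functions $V$ with $|V-U|\le C|\theta|$, and put $G[V]=e^{-V}/\int e^{-V}$. By (1), $G[V]\le Ce^{C|\theta|}G[U]$.

The directional derivative $G^{(k)}[V](g_1,\dots,g_k)$ is $G[V]$ times a linear combination of products. Each product consists of factors $g_i(\theta)$ and $\int G[V]\prod_{i\in I}g_i$, and contains every $g_i$ exactly once. Put
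$$|g|_\theta=|g(\theta)|+\Big(\int|g(\theta')|^re^{-a|\theta'|^2/8}d\theta'\Big)^{1/r}.$$
Hölder's inequality gives
$$|G^{(k)}[V](g_1,\dots,g_k)|\le C\,G[V]\prod_{i\le k}|g_i|_\theta,\qquad k\le r.\tag{16}$$
Suppose that $r<k\le2r$ and $|g_i|\le C|\theta|$ for $i>r$. Then the same bound holds with the product over $i\le r$ and an extra factor $(1+|\theta|)^r$.

Below, $\mathcal O(x)$ denotes a function bounded in absolute value by $Cx\,e^{C|\theta|}G[U](\theta)$. It suffices to produce an output with density $G[U]+\mathcal O(n^{-p-1/2})$. Since $G[u(\cdot,0)]=\mathcal O(1)$, we may assume $n\ge2r$.

*The procedure.* Take $r$ blocks of length $\lfloor n/(2r)\rfloor$, separated by gaps of the same length. Let $U_0,\dots,U_{r-1}$ be the block averages of $u(\cdot,X_i)$, in time order. Let $\mathcal E$ be the event that all block averages of $|X_i|$ are at most $M+1$. On $\mathcal E$ define
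$$\tilde G=\sum_{k=0}^{r-1}\frac1{k!}G^{(k)}[U_0](U_1-U_0,\dots,U_k-U_0),$$
which integrates to 1, and sample from $\tilde G_+/\int\tilde G_+$. Off $\mathcal E$, sample from $G[u(\cdot,0)]$.

Put $w_j=U_j-U$ and $\omega=\sum_j|w_j|_\theta$. On $\mathcal E$ we have $|w_j|\le C|\theta|$. Lemma 3.1 gives
$$P(\mathcal E^c)\le Cn^{-r/2},\qquad\|\omega\|_r\le C(1+|\theta|)n^{-1/2}.\tag{17}$$

*The positive part.* By (16), $\tilde G(\theta)<0$ requires $\omega\ge c$. So on $\mathcal E$ we have $\tilde G_-=\mathcal O(\omega^r)$ and $\tilde G_+=\mathcal O(1)$. Also
$$\Big|\frac{\tilde G_+}{\int\tilde G_+}-\tilde G\Big|\le\tilde G_-+\tilde G_+\int\tilde G_-.$$
By (17), the output density equals $E[\tilde G;\mathcal E]+\mathcal O(n^{-r/2})$.

*The expansion.* Replace each $w_j$ by $t_jw_j$ in $\tilde G$, and expand at $t=0$ to degree $r-1$. Every term of an $r$-th derivative in $t$ has between $r$ and $2r$ arguments $w_j$. Hence, on $\mathcal E$,
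$$\tilde G=G[U]+\Pi+\mathcal O(\omega^r).$$
Here $\Pi$ is a linear combination of terms $G^{(k)}[U](w_{j_1},\dots,w_{j_k})$, $1\le k<r$, in which every $w_j$ with $j\ge1$ occurs at most once.

The terms containing only $w_0$ cancel. Indeed, for $t_1=\dots=t_{r-1}=0$ the expression is the Taylor polynomial of $G$ about $U+t_0w_0$, evaluated at $U$. It therefore equals $G[U]+O(t_0^r)$.

By (16), (17) and Hölder's inequality, $E[\Pi;\mathcal E^c]=\mathcal O(n^{-r/2})$. The terms of $\Pi$ of degree one have mean zero.

In any other term, let $j\ge1$ be the largest index present. Taking the expectation, we may replace $w_j$ by its conditional expectation given the past up to the end of block $j-1$. Because of the gap and (4), this has $L^r$ norm at most $C|\theta|n^{-p}$. Every other argument contributes $n^{-1/2}$. Thus $E\Pi=\mathcal O(n^{-p-1/2})$. As $r/2\ge p+1/2$, the proof is complete. □

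*Proof of Theorem 2.8(ii).* Here $\pi=N(-EX_0,1)$. Let $\delta=n^{-p-1/2}/4$ and
$$f(x)=1+\delta\sum_{|k|<n}e^{ikx},$$
so that $|f-1|\le1/2$. Integrals below are with respect to normalized measure on the circle.

The centred Gaussian process with spectral density $f$ has a Wold representation $X_t=\sum_{j=0}^{n-1}b_j\varepsilon_{t-j}$ with standard Gaussian $\varepsilon_t$. The Kolmogorov–Szegő formula $b_0^2=\exp\int\log f$ gives
$$\sum_{j\ge1}b_j^2=\int f-\exp\int\log f\le\int(f-1-\log f)\le\int(f-1)^2\le2n\delta^2.$$
So $\gamma_r(\tau)\le C_rn^{-p}$ for $\tau<n$, and $\gamma_r(\tau)=0$ for $\tau\ge n$. For $M\ge M_0(r)$ this stream belongs to $\mathcal C(p,r,M)$. So do the i.i.d. $N(\mu,1)$ streams with $|\mu|\le1$.

The vector $(X_1,\dots,X_n)$ has the law of an i.i.d. $N(\mu,1)$ sample whose mean $\mu$ is drawn from $N(0,\delta)$. Let $\epsilon$ be the supremum in the statement. On the dependent stream, $E\cos\theta$ is within $\epsilon$ of $e^{-1/2}$. By the mixture representation, it is also within $\epsilon+2P(|\mu|>1)$ of $e^{-1/2}E\cos\mu=e^{-(1+\delta)/2}$. Hence, for large $n$,
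$$2\epsilon\ge e^{-1/2}(1-e^{-\delta/2})-4e^{-1/(2\delta)}\ge c\delta.\qquad\square$$

## 8 Open questions

Theorems 2.5 and 2.6 leave the critical case $\rho=\kappa_\bullet$ undecided, and the exponent $1/7$ has not been optimized. We also do not know whether the threshold $\kappa_\lambda$ can be reached, for general $H$, with a bounded number of gradient evaluations per step.
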